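# The Optimal Radius of the Generalized Simplex in Sequential Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

The sequential procedure of Bunea and Nobel aggregates $M$ regression estimates by exponential weighting, with parameter $\eta$, over a generalized simplex of radius $c$. We ask how $c$ should be chosen when the goal is to compete with the simplex of radius one and $M\ge\sqrt n$. We show that, in a range of radii, the worst case excess risk of the truncated aggregate has exact order $M/(c\eta n)+\eta c^2/M$, capped at one. The best radius is therefore polynomially large. For $M=n$ and fixed $\eta$, radius one is inconsistent, while a radius of order $n^{1/3}$ gives the rate $n^{-1/3}$. We then show that no other log-concave prior does better. When $M\ge n^\tau$ with $\tau>1/2$ and $\eta$ is bounded away from zero, the best rate over all log-concave priors is $(M/(\eta n^2))^{1/3}+\sqrt{\ln M/n}$, capped at one, and an enlarged simplex attains it. The lower bound assumes no symmetry or product structure.

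## 1 Introduction

Suppose that we observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in\mathbb R^d\times\mathbb R$. Write $f(x)=E(Y\mid X=x)$, let $\nu$ be the law of $X$, and let $\|\cdot\|$ be the norm of $L_2(\nu)$. Given fixed estimates $F_1,\dots,F_M$ of $f$, put

$$F_\lambda=\sum_{j=1}^M\lambda_jF_j,\qquad \Lambda(c)=\{\lambda\in\mathbb R^M:\|\lambda\|_1\le c\}.$$

The set $\Lambda(c)$ is the generalized simplex of radius $c$. We judge an estimator $\widehat F$ by its excess risk

$$E\|\widehat F-f\|^2-\min_{\lambda\in\Lambda(1)}\|F_\lambda-f\|^2. \tag{1}$$

Our interest is in the case $M\ge\sqrt n$. Here the minimax lower bound of Tsybakov [20] states that, for any estimator, the worst case of (1) is at least a constant multiple of

$$1\wedge\sqrt{\ln(1+M/\sqrt n)/n}. \tag{2}$$

This holds with bounded $f$ and $F_j$ and standard Gaussian errors. For bounded responses, constrained least squares attains this rate (Lecué [14]).

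Bunea and Nobel [6] proposed two sequential procedures for problems of this kind. One applies exponential weights to a grid of sparse convex combinations. It attains (2), but the grid has superpolynomial size. The other, their Procedure 2, applies exponential weights to the uniform distribution on $\Lambda(c)$. Its weights are log-concave, which makes them suitable for Markov chain sampling. Its remainder term, however, is of order $M\ln n/n$.

The radius plays two roles in Procedure 2: it specifies the comparison class, and it specifies the prior. The remainder term in [6] increases with $c$, which suggests taking $c=1$ in problem (1). We separate the two roles and ask the following question. *With the comparison class held at $\Lambda(1)$, how does the risk depend on the radius of the prior, and can any other log-concave prior improve on the best radius?*

The closest upper bound known to us is that of Dalalyan, Grappin and Paris [9], who study exponential weights with a Laplace prior in fixed design Gaussian regression. For coefficients in $\Lambda(1)$, their Theorem 1 gives a remainder of order

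$$\frac{M}{\eta n}+\sqrt{\frac{\ln M}{n}}, \tag{3}$$

where $\eta$ multiplies the cumulative loss in the exponent. In random design, Dalalyan and Tsybakov [10] obtain sparsity bounds from heavy-tailed priors, which are not log-concave. Mourtada, Vaškevičius and Zhivotovskiy [17] prove localized bounds for entropy-regularized aggregates. Høgsgaard, Rebeschini and Wegel [13] show that, for a finite family and a small constant $\eta$, exponential weights are optimal in expectation without sequential averaging.

The negative results known to us concern particular priors. Castillo, Schmidt-Hieber and van der Vaart [7] show that the Laplace posterior contracts slowly around sparse vectors. Neykov [18, Appendix F] gives a convex body on which the posterior mean under the uniform prior is polynomially suboptimal. For neural networks, McDonald and Barron [15] prove sampling guarantees for a continuous uniform prior on $\ell_1$ balls. They report risk bounds for a discrete prior, and leave open whether the two properties can be combined.

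### 1.1 Overview and Motivation

We first show that the excess risk of Procedure 2, truncated to the range of $f$, has exact order

$$1\wedge\Big(\frac{M}{c\eta n}+\frac{\eta c^2}{M}\Big)\qquad\text{for }\ 2\le c\lesssim\frac{M}{\eta\sqrt{n\ln M}}.$$

The two terms balance when $c$ is of order $(M^2/(\eta^2n))^{1/3}$. Tuning the radius replaces the term $M/(\eta n)$ in (3) by $(M/(\eta n^2))^{1/3}$. The resulting oracle inequality has leading constant one, and allows random design, misspecification and an unbounded response.

We then prove that every log-concave prior on $\mathbb R^M$ incurs the term $(M/(\eta n^2))^{1/3}$, however large $\eta$ may be. Thus the one-parameter family of priors in [6] already contains a rate optimal log-concave prior.

### 1.2 Outline

Section 2 describes the procedure and gives its risk as a function of the radius. Section 3 treats general log-concave priors. The oracle inequality is proved in Appendix I. Appendix II contains two lemmas on log-concave distributions, and Appendix III uses them to prove the lower bounds.

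## 2 Risk of the Sequential Procedure as a Function of the Radius

### 2.1 Aggregation Procedure: Continuous Weights

**Input:** Base estimates $F_1,\dots,F_M$, the observations, a probability measure $\pi$ on $\mathbb R^M$ with finite mean, and $\eta>0$.

**Step 1:** Let $C_k(F)=\sum_{i\le k}(Y_i-F(X_i))^2$. For $0\le k\le n$ define a probability measure and its mean by

$$w_k(d\lambda)\ \propto\ \exp\{-\eta\,C_k(F_\lambda)\}\,\pi(d\lambda),\qquad m_k=\int\lambda\,w_k(d\lambda).$$

**Step 2:** Put $\bar m=n^{-1}\sum_{k=0}^{n-1}m_k$ and $\widehat F=F_{\bar m}$.

**Step 3:** Return $\widetilde F=(-1)\vee(\widehat F\wedge1)$.

Let $\pi_c$ be the uniform distribution on $\Lambda(c)$. With $\pi=\pi_c$, the first two steps are Procedure 2 of [6]. Here $C_k$ is the unnormalized cumulative loss, as in the proofs of that paper.

### 2.2 Performance Bounds

Let $W=Y-f(X)$. We work under the assumptions of [6], with their constants fixed for convenience.

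(A1) $|f|\le1$ and $|F_j|\le1$ for all $j$.

(A2) $E\exp(|W|)\le3$.

Standard Gaussian errors satisfy (A2). Let $\mathcal R(\pi)$ be the supremum of the excess risk (1) of $\widetilde F$ over all $d$, all base estimates and all distributions satisfying (A1) and (A2). Truncation cannot increase the risk, so lower bounds on $\mathcal R(\pi)$ also apply to $\widehat F$.

Throughout the paper $\eta_0>0$ is an arbitrary fixed number and $\eta\ge\eta_0$. The value of $\eta$ may depend on $n$ and $M$. Constants denoted by $C$, and those implicit in $\asymp$, depend only on $\eta_0$ unless otherwise stated. Define

$$c_+=\frac{M}{C_0\,\eta\sqrt{n\ln(eM)}},$$

where $C_0\ge1$ is an absolute constant chosen in the proof of Lemma 3.

**Proposition 1.** *For every $c\ge2$,*

$$\mathcal R(\pi_c)\le C\Big(\frac{M}{c\eta n}+\frac{c^2}{M}+c\sqrt{\frac{\ln(eM)}{n}}\Big). \tag{4}$$

*If $2\le c\le c_+$, then*

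$$\mathcal R(\pi_c)\le C\Big(\frac{M}{c\eta n}+\frac{\eta c^2}{M}\Big). \tag{5}$$

**Remark.** The cumulative loss argument of [6] needs $\eta\lesssim c^{-2}$, which would cancel the gain from a larger radius. Proposition 1 places no upper bound on $\eta$. For constant $\eta$, the two terms in (5) are suggested by the usual variational bound (cf. [8], [10]). The work lies in obtaining them for large $\eta$, and in showing that both are necessary.

**Theorem 1.** *Let $2\le c\le M/\sqrt n$.*

*(a) If $c\le c_+$, then*

$$\mathcal R(\pi_c)\ \asymp\ 1\wedge\Big(\frac{M}{c\eta n}+\frac{\eta c^2}{M}\Big).$$

*(b) If $c>c_+$, then*

$$\frac1C\Big(1\wedge\frac{\eta c^2}{M}\wedge\frac c{\sqrt n}\Big)\ \le\ \mathcal R(\pi_c)\ \le\ C\Big(1\wedge c\sqrt{\frac{\ln(eM)}n}\Big).$$

*These two bounds differ by a factor of at most $C\ln(eM)$.*

**Remark.** Informally, $\pi_c$ resembles a product of Laplace laws with scale $c/M$. On a single coefficient it acts as an $\ell_1$ penalty of size $M/(c\eta n)$, which accounts for the first term. If the base estimates form $K$ groups of identical functions, the sum of the coefficients in a group has prior variance about $c^2/(KM)$. The procedure fits the noise in every group once this variance exceeds $1/(\eta n)$. Taking $K\approx\eta nc^2/M$ gives the second term.

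## 3 Optimality among Log-Concave Priors

We call a probability measure log-concave if it has a log-concave density on some affine subspace. Examples include Gaussian, Laplace and elastic net priors, and the uniform law on any convex body.

**Theorem 2.** *Let $M\ge\sqrt n$ and let $\pi$ be any log-concave probability measure on $\mathbb R^M$.*

*(a) We have*

$$\mathcal R(\pi)\ge\frac1C\Big[1\wedge\Big(\frac{M}{\eta n^2}\Big)^{1/3}\Big].$$

*(b) If $\pi$ is supported on $\Lambda(c)$ with $c\ge1$, then*

$$\mathcal R(\pi)\ge\frac1C\Big[1\wedge\frac{M}{c\eta n}\Big].$$

Part (b) shows that the bound of [6] for $c=1$ is sharp up to its logarithm. It also shows that enlarging the support is necessary: a different log-concave prior on $\Lambda(1)$ cannot remove the term $M/(\eta n)$.

**Corollary 1.** *Let $M\ge\sqrt n$ and define*

$$\psi=\Big(\frac{M}{\eta n^2}\Big)^{1/3}\vee\sqrt{\frac{\ln(eM)}n},\qquad c^*=2\vee\frac{M}{C_0\,\eta n\psi}.$$

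*Then $\mathcal R(\pi_{c^*})\le C(1\wedge\psi)$. If $M\ge n^\tau$ with $\tau>1/2$, then*

$$\inf_{\pi\ \text{log-concave}}\mathcal R(\pi)\ \asymp\ \mathcal R(\pi_{c^*})\ \asymp\ 1\wedge\psi,$$

*with constants depending only on $\eta_0$ and $\tau$.*

**Proof.** Note that $\mathcal R\le4$ always. If $c^*>2$, then $c^*\le c_+$ and both terms of (5) are at most $C\psi$. If $c^*=2$, all terms of (4) are at most $C\psi$. The lower bound follows from Theorem 2(a) and (2). ■

For fixed $\eta$, uniform consistency with $c=1$ requires $M=o(n)$. With $c=c^*$ it holds whenever $M=o(n^2)$, and no log-concave prior extends this range. When $M\ge n^\tau$ and $\ln M=o(n)$, some log-concave prior attains the minimax rate (2) if and only if

$$\eta\ \gtrsim\ \frac{M}{\sqrt n\,(\ln M)^{3/2}}.$$

**Remark.** The examples in Appendix III have Gaussian errors, a regression function that is a sub-convex combination of the base estimates, and the fixed family $F_j(x)=x_j$ on $[-1,1]^M$. The prior may therefore depend on $n$, $M$, $\eta$ and the base estimates. We do not treat priors that depend on $\nu$ or on the observed covariates, nor sequences $\eta\to0$. All the results remain true with $m_n$ in place of $\bar m$: take $k=n$ in Lemma 1, and take $i=n$ and $\bar r=r_n$ in Appendix III.

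## 4 Appendix I: Proof of Proposition 1

Below, $|\cdot|$ denotes the Euclidean norm and KL denotes relative entropy. Let $\lambda^*$ attain the minimum in (1). Define

$$\ell(z,x)=(z-f(x))^2-(|z|-1)_+^2,\qquad R(\lambda)=\int\ell(F_\lambda(x),x)\,d\nu(x).$$

As a function of $z$, $\ell$ is the squared error on $[-1,1]$, continued linearly outside that interval. It is convex and 4-Lipschitz, and it dominates the squared error of the truncation of $z$. Hence

$$\|\widetilde F-f\|^2\le R(\bar m)\le\frac1n\sum_{k=0}^{n-1}R(m_k). \tag{6}$$

Put $D_k(\lambda)=C_k(F_\lambda)-C_k(F_{\lambda^*})$, and let

$$\phi_k=-\frac1\eta E\ln\int e^{-\eta D_k}d\pi_c,\qquad d_k=\frac1kE\int D_k\,dw_k,\qquad s_k=\sqrt{k/n}.$$

By the Gibbs variational principle, $-\eta^{-1}\ln\int e^{-\eta D_k}d\pi_c$ is the minimum over probability measures $w$ of $\int D_k\,dw+\mathrm{KL}(w\,\|\,\pi_c)/\eta$. The minimum is attained at $w_k$, so

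$$\phi_k=kd_k+E\,\mathrm{KL}(w_k\,\|\,\pi_c)/\eta. \tag{7}$$

Finally, let $\varepsilon_i$ be independent random signs, put $\omega_i=4+2|W_i|$, and define

$$u(h)=\ln\int e^{\langle h,\lambda\rangle}d\pi_c,\qquad Z_k=\frac1{\sqrt k}\sum_{i\le k}\varepsilon_i\omega_i\big(F_j(X_i)\big)_{j\le M},\qquad u_k=\frac{E\,u(2\eta\sqrt n\,Z_k)}{\eta}.$$

**Lemma 1.** *For $1\le k\le n$,*

$$ER(m_k)-\|F_{\lambda^*}-f\|^2\le(1-s_k)d_k+\frac{s_k}k(\phi_k+u_k).$$

**Lemma 2.** *For $1\le k\le n$ we have $d_k\le\phi_k-\phi_{k-1}$ and $\phi_k\le\Theta$, where $\Theta=2nc^2/M+2M/(c\eta)$.*

**Lemma 3.** *For $1\le k\le n$ we have $u_k/n\le Cc\sqrt{\ln(eM)/n}$. If $c\le c_+$, then $u_k/n\le C\eta c^2/M$.*

**Proof of Proposition 1.** Since $\phi_0=0$ and $s_n=1$, Lemma 2 and summation by parts give

$$\sum_{k=1}^{n-1}(1-s_k)d_k\le\sum_{k=1}^{n-1}(s_{k+1}-s_k)\phi_k\le\Theta.$$

Also $\sum_{k<n}s_k/k\le2$ and $R(m_0)=R(0)\le1$. By (6) and Lemma 1, the excess risk is at most $(1+3\Theta+2\max_ku_k)/n$. Now apply Lemma 3. The term $1/n$ can be absorbed, because the bracketed expressions in (4) and (5) are at least $n^{-1/2}$. ■

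**Proof of Lemma 1.** Let $g_i(\lambda)=\ell(F_\lambda(X_i),X_i)-2W_iF_\lambda(X_i)$. Then $Eg_i(\lambda)=R(\lambda)$, and

$$g_i(\lambda)\le(Y_i-F_\lambda(X_i))^2-W_i^2-2W_if(X_i).$$

Convexity of $D_k$ therefore gives

$$E\sum_{i\le k}g_i(m_k)\le kd_k+k\|F_{\lambda^*}-f\|^2. \tag{8}$$

Let $u^*$ be the convex conjugate of $u$ and put $\gamma=\eta/s_k$. The function $g_i$ is $\omega_i$-Lipschitz in $F_\lambda(X_i)$. The Rademacher contraction inequality remains valid when an arbitrary function of $\lambda$ is added inside the supremum [16, Theorem 7]. Symmetrization and contraction thus yield

$$\begin{aligned}E\sup_\lambda\Big\{kR(\lambda)-\sum_{i\le k}g_i(\lambda)-\frac{u^*(\lambda)}\gamma\Big\}&\le E\sup_\lambda\Big\{2\sum_{i\le k}\varepsilon_ig_i(\lambda)-\frac{u^*(\lambda)}\gamma\Big\}\\&\le E\sup_\lambda\Big\{2\sqrt k\langle Z_k,\lambda\rangle-\frac{u^*(\lambda)}\gamma\Big\}=s_ku_k.\end{aligned}$$

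The variational principle gives $u^*(m_k)\le\mathrm{KL}(w_k\,\|\,\pi_c)$. By (7), $Eu^*(m_k)/\gamma\le s_k(\phi_k-kd_k)$. Take $\lambda=m_k$ in the first supremum and use (8). ■

**Proof of Lemma 2.** The measure $w_k$ is symmetric in the first $k$ observations, so $E\int D_{k-1}\,dw_k=(k-1)d_k$. Using $w_k$ in the variational problem at time $k-1$ gives $\phi_{k-1}\le\phi_k-d_k$.

For the second claim we use a shrunken copy of the coefficient set, as in Blum and Kalai [2]. Let $w$ be uniform on $\lambda^*+\Lambda(c-1)\subseteq\Lambda(c)$. Then $\mathrm{KL}(w\,\|\,\pi_c)=M\ln\frac c{c-1}\le2M/c$. Under $w$ the vector $\lambda$ has mean $\lambda^*$ and uncorrelated coordinates, each with variance at most $2c^2/M^2$. Thus $\int D_k\,dw\le2kc^2/M$. ■

**Proof of Lemma 3.** The first bound follows from $u(h)\le c\|h\|_\infty$ and $E\|Z_k\|_\infty\le(2\ln(2M)E\omega_1^2)^{1/2}$.

Let $\lambda\sim\pi_c$ and let $T$ be an independent Gamma$(M+1)$ variable. Then $T\lambda/c$ has independent standard Laplace coordinates (see [1]). Jensen's inequality in $T$ gives

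$$u(h)\le-\sum_j\ln\Big(1-\frac{c^2h_j^2}{(M+1)^2}\Big)\le\frac{2c^2|h|^2}{M^2}\qquad\text{if }\|h\|_\infty\le\frac M{2c}.$$

Put $z_0=M/(4c\eta\sqrt n)$. Since $E|Z_k|^2\le CM$,

$$\frac{u_k}n\le\frac{C\eta c^2}M+\frac{2c}{\sqrt n}E\big[\|Z_k\|_\infty;\ \|Z_k\|_\infty>z_0\big]. \tag{9}$$

Let $x=\sqrt{\ln(eM)}$. We claim that $P(\|Z_k\|_\infty>z)\le2e^{-z/8}$ for $z\ge C_0x/4$, if $C_0$ is a large enough absolute constant. Note that $Ee^{\omega_i/2}\le e^4$.

If $k\ge x^2$, apply Chernoff's bound to each coordinate of $\sqrt kZ_k$ with parameter $x/(4\sqrt k)\le1/4$. This bounds the probability by $2M\exp(C'x^2-xz/4)$, with $C'$ absolute. If $k<x^2$, the inequality $\sqrt k\|Z_k\|_\infty\le\sum_{i\le k}\omega_i$ bounds it by $\exp(4k-z\sqrt k/2)$. The claim follows in both cases.

When $c\le c_+$ we have $z_0\ge C_0x/4$, so the expectation in (9) is at most $C/z_0$. Finally, $c/(\sqrt n\,z_0)=4\eta c^2/M$. ■

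## 5 Appendix II: Log-Concave Distributions

We use four classical facts.

**(F1)** Log-concavity is preserved by affine maps, by products of measures, and by reweighting with a log-concave function [4], [5].

**(F2)** If $Z$ has density proportional to $e^{-U}$ on an affine space of dimension $p$, with $U$ convex, then $U(EZ)\le EU(Z)\le\inf U+p$. See [12] and [3].

**(F3)** There is an absolute constant $\gamma_0>0$ such that $E\exp(s|Z|)\le e$ whenever $Z$ is real and log-concave and $0\le sE|Z|\le\gamma_0$. This is a form of Borell's lemma [4].

**(F4)** A log-concave law reweighted by $\exp(-x^\top Hx/2+\langle h,x\rangle)$, with $H$ positive definite, has covariance at most $H^{-1}$ (Brascamp and Lieb [5]).

For a real random variable $S$ with independent copy $S'$, define

$$v(S)=\ln E\exp(S-S')\in[0,\infty].$$

The functional $v$ is convex and even, and is unchanged by adding a constant to $S$. The first lemma relates $v$ to the behavior of a one-dimensional posterior mean.

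**Lemma 4.** *Let $S$ be real and log-concave, let $\alpha,\beta,t>0$, and put*

$$T(y)=\frac{E\,Se^{-\beta(S-y)^2}}{E\,e^{-\beta(S-y)^2}}.$$

*(a) Suppose that $\beta\alpha^2\ge16$ and*

$$T(\alpha)\le\alpha/2,\qquad T(-\alpha)\ge-\alpha/2. \tag{10}$$

*Then $v(\beta\alpha S/4)\le\beta\alpha^2$.*

*(b) Suppose that $\beta t^2\ge64$ and that*

$$\text{for each }\theta\in\{0,t\}\text{ there is }y_\theta\text{ with }|y_\theta-\theta|\le t/8\text{ and }|T(y_\theta)-\theta|\le t/8. \tag{11}$$

*Then $v(4\beta tS)\ge\beta t^2-4$.*

The second lemma says that if most signed sums of the coordinates are concentrated, then many individual coordinates are much more concentrated. Its dependence on $H$ is what yields the correct power of $\eta$ in Theorem 2.

**Lemma 5.** *Let $\lambda$ be a log-concave random vector in $\mathbb R^L$, let $\rho>0$, and let $1\le H\le L/8$. Suppose that $v(\rho\langle a,\lambda\rangle)\le H$ for at least $7/8$ of the vectors $a\in\{-1,1\}^L$. Then at least half of the indices $j$ satisfy*

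$$v(s\lambda_j)\le2H\qquad\text{for all }\ 0\le s\le\frac{\gamma_0}{12}\,\rho\sqrt{L/H}.$$

**Proof of Lemma 4.** If $S$ is constant, (a) is trivial and (11) is impossible. Otherwise let $e^{-\Psi}$ be its density, with $\Psi$ convex and lower semicontinuous. Let $x(y)$ minimize $\Psi(x)+\beta(x-y)^2$. Strong convexity and (F2) give

$$|x(y)-T(y)|\le\beta^{-1/2}.$$

Moreover, $2\beta(y-x(y))$ is a subgradient of $\Psi$ at $x(y)$.

(a) We have $x(\alpha)\le3\alpha/4$, so $\Psi$ increases at rate at least $\beta\alpha/2$ on $[\alpha,\infty)$. The same argument applies on the left. Hence $P(|S|>\alpha+s)\le e^{-\beta\alpha s/2}$ for $s\ge0$. It follows that $Ee^{\beta\alpha|S|/4}\le2e^{\beta\alpha^2/4}$, and so $v(\beta\alpha S/4)\le2\ln2+\beta\alpha^2/2\le\beta\alpha^2$.

(b) Put $b=\beta t$ and assume that $v(4bS)<\infty$. The point $x_\theta=x(y_\theta)$ lies within $t/4$ of $\theta$ and within $3t/8$ of $y_\theta$. Thus $x_t-x_0\ge t/2$, and $\Psi$ has a subgradient in $[-b,b]$ at each of $x_0$ and $x_t$.

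Reweight the law of $S$ by $e^{2bS}$. Its log density then increases at rate at least $b$ on $(-\infty,x_t]$, so its mean is at least $x_t-1/b$. Likewise, the mean after reweighting by $e^{-2bS}$ is at most $x_0+1/b$. The function $g(s)=\ln Ee^{s(S-ES)}$ is convex and nonnegative, and therefore

$$v(4bS)=g(4b)+g(-4b)\ge2b\,[g'(2b)-g'(-2b)]\ge2b\,(t/2-2/b).\qquad■$$

**Proof of Lemma 5.** Write $v(h)$ for $v(\langle h,\lambda\rangle)$. This is the logarithmic moment generating function of the log-concave vector $\lambda-\lambda'$, where $\lambda'$ is an independent copy of $\lambda$. The set $\mathcal K=\{h:v(h)\le H\}$ is convex and symmetric.

Let $a$ be uniform on $\{-1,1\}^L$, and put $h_j=\rho\sum_{l\le j}a_le_l$, where the $e_l$ are the coordinate vectors. Let $\sigma$ be the first $j$ for which at least one of $h_{j-1}\pm\rho e_j$ lies outside $\mathcal K$, with $\sigma=\infty$ if there is none. The event $\{\sigma=j\}$ depends only on $a_1,\dots,a_{j-1}$.

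Given $\sigma=j$, we have $h_j\notin\mathcal K$ with probability at least $1/2$. Given also $h_j\notin\mathcal K$, convexity and reflection of the remaining signs show that $h_L\notin\mathcal K$ with probability at least $1/2$. This is the argument of Lévy's inequality, and it gives

$$P(\sigma\le L)\le4P(h_L\notin\mathcal K)\le1/2.$$

On $\{\sigma>j\}$ let $G_j=v(h_{j-1}+\rho e_j)+v(h_{j-1}-\rho e_j)-2v(h_{j-1})\ge0$. Summing conditional increments,

$$\tfrac12\sum_{j=1}^LE[G_j;\ \sigma>j]=E\,v(h_{(\sigma-1)\wedge L})\le H.$$

Hence at least half of the indices have $E[G_j;\sigma>j]\le4H/L$. For each such $j$ there is $h\in\mathcal K$ with

$$v(h+\rho e_j)+v(h-\rho e_j)-2v(h)\le8H/L\le1.$$

Reweight the law of $\lambda-\lambda'$ by $e^{\langle h,\cdot\rangle}$, and let $Z$ be the difference of two independent copies of its $j$th coordinate. Then $Z$ is symmetric and log-concave, and for all $s$,

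$$\ln Ee^{sZ}=v(h+se_j)+v(h-se_j)-2v(h).$$

Taking $s=\rho$ gives $1+\rho^2EZ^2/2\le1+16H/L$, so $E|Z|\le6\rho^{-1}\sqrt{H/L}$. For $s$ in the stated range, (F3) gives $\ln Ee^{2sZ}\le1$, and hence $v(h+2se_j)\le2H+1$. Finally,

$$v(se_j)\le\tfrac12[v(h+2se_j)+v(-h)]\le2H.\qquad■$$

## 6 Appendix III: Proofs of Theorems 1 and 2

All the lower bounds come from one statement.

**Proposition 2.** *There are constants $B\ge8$ and $t_0>0$, depending only on $\eta_0$, with the following property. Let $\pi$ be log-concave, let $B/\sqrt n\le t\le t_0$, and let $Bnt\le M$. Then $\mathcal R(\pi)\ge t/C$ in each of these cases:*

*(i) $B\eta n^2t^3\le M$;*

*(ii) $\pi(\Lambda(c))=1$ and $Bc\eta nt\le M$;*

*(iii) $\pi=\pi_c$ with $c\ge2$, and $Bt\le(\eta c^2/M)\wedge(c/\sqrt n)$.*

**Proof of Theorems 1 and 2.** Let $t$ be a sufficiently small constant multiple of

$$1\wedge\Big(\frac M{\eta n^2}\Big)^{1/3},\qquad1\wedge\frac M{c\eta n},\qquad\text{or}\qquad1\wedge\frac{\eta c^2}M\wedge\frac c{\sqrt n},$$

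so that (i), (ii) or (iii) holds, respectively. If $t<B/\sqrt n$, then (2) gives $\mathcal R(\pi)\ge t/C$. Otherwise Proposition 2 applies. In the three cases, the condition $Bnt\le M$ follows from $\eta nt^2\ge\eta_0$, from $c\eta\ge\eta_0$, and from $c\le M/\sqrt n$.

This proves Theorem 2 and the lower bounds of Theorem 1, since $\eta c^2/M\le c/\sqrt n$ when $c\le c_+$. The upper bounds of Theorem 1 follow from Proposition 1 and $\mathcal R\le4$. ■

### 6.1 A Random Regression Problem

Put $q=10^{-4}$. The proof of Proposition 2 uses constants chosen in the order

$$C_1\ \text{(large)},\quad A\ \text{(large)},\quad\kappa\ \text{(small)},\quad\delta\ \text{(small)},\quad t_0\ \text{(small)},\quad B\ \text{(large)}.$$

Each depends only on $\eta_0$ and on its predecessors. Define

$$K=\lceil\kappa nt\rceil,\qquad L=\lfloor M/(4K)\rfloor,\qquad p=1/(4Kt),\qquad\alpha=A/\sqrt n.$$

The hypotheses on $t$ give $K\le2\kappa nt$, $L\ge M/(16nt)$, $p\le1/2$ and $n\ge t_0^{-2}$.

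Choose disjoint sets $I_1,\dots,I_K\subseteq\{1,\dots,M\}$ of size $L$ uniformly at random. Independently for each block $l$, draw $a_l\in\mathbb R^M$ and $\theta_l\in\mathbb R$ as follows.

- With probability $1-p$ the block is *dense*: $a_l$ has independent random signs on $I_l$ and zeros elsewhere, and $\theta_l=0$.
- With probability $p$ the block is *sparse*: $a_l=e_j$ with $j$ uniform on $I_l$, and independently $\theta_l$ is uniform on $\{0,t\}$.

Given these choices, let $\xi$ be uniform on $\{-1,1\}^K$, let $W$ be an independent standard Gaussian, and set

$$X=\sum_l\xi_la_l,\qquad F_j(x)=x_j,\qquad Y=\sum_l\theta_l\xi_l+W.$$

Then $f=F_{\lambda^*}$ with $\lambda^*=\sum_l\theta_la_l$, and

$$F_\lambda(X)-f(X)=\langle\xi,r(\lambda)\rangle,\qquad\text{where }r(\lambda)=(\langle a_l,\lambda\rangle-\theta_l)_{l\le K}.$$

Write $r_k=r(m_k)$ and $\bar r=r(\bar m)$. From now on, probabilities refer to both the random problem and the sample.

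The number $N$ of sparse blocks has mean $1/(4t)$. By Chebyshev's inequality, $Nt\le1/2$ except with probability $4t\le\delta$. When $Nt\le1/2$ we have $\|\lambda^*\|_1\le1/2$, assumptions (A1) and (A2) hold, and $|\widetilde F-f|\ge|\widehat F-f|\wedge\frac12$. The Paley–Zygmund inequality for $\langle\xi,\bar r\rangle^2$ then gives

$$\|\widetilde F-f\|^2\ge\tfrac3{64}(1\wedge|\bar r|^2).$$

If $P(|\bar r|^2>\delta K/n)>2\delta$, some problem with $Nt\le1/2$ therefore has excess risk at least $t/C$. It remains to rule out the alternative

$$P(|\bar r|^2>\delta K/n)\le2\delta. \tag{12}$$

**We assume (12) for the rest of the appendix.**

Let $\Xi_k$ be the $k\times K$ matrix whose rows are the first $k$ copies of $\xi$. Put $W^k=(W_1,\dots,W_k)$, $\Gamma_k=\Xi_k^\top\Xi_k/k$ and $V_k=\Xi_k^\top W^k$. Let $\Sigma_k$ be the covariance of $r(\lambda)$ under $w_k$.

Let $\mathcal G$ be the event that the eigenvalues of $\Gamma_k$ lie in $[0.99,1.01]$ for all $n/2\le k\le n$. With probability at least $1-2e^{-s^2/C}$, the singular values of $\Xi_k$ are within $C\sqrt K+s$ of $\sqrt k$ [21, Theorem 5.39]. Since $K/n\le2t_0$ and $n\ge t_0^{-2}$, a union bound gives $P(\mathcal G^c)\le\delta$.

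The next two lemmas pass from the sequential average to a single time.

**Lemma 6.** *For each $3n/4\le i<n$, the event $\mathcal G_i=\mathcal G\cap\{|\Gamma_ir_i|^2\le C_1K/n\}$ has probability at least $1-q$.*

**Lemma 7.** *There is an index $3n/4\le i<n$ with $E[\eta n\operatorname{tr}\Sigma_i;\ \mathcal G]\le C\sqrt\delta\,K$, where $C$ is absolute.*

### 6.2 Reduction to One Dimension

Fix $i$ as in Lemma 7. Put $\beta=\eta i$ and drop the subscript from $\Xi_i$ and $\Gamma_i$. We isolate the first block, in the spirit of leave-one-predictor-out arguments such as [11].

Let $\zeta$ be the first column of $\Xi$, let $\Pi$ be the projection of $\mathbb R^i$ onto $\zeta^\perp$, and put $z=\langle\zeta,W^i\rangle/i$. For $a\in\mathbb R^M$ define

$$S_a(\lambda)=\langle a,\lambda\rangle+\sum_{l\ge2}\Gamma_{1l}\,r(\lambda)_l,\qquad Q(\lambda)=|\Pi(W^i-\Xi r(\lambda))|^2.$$

Orthogonal decomposition gives the identity

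$$C_i(F_\lambda)=Q(\lambda)+i\,(S_{a_1}(\lambda)-\theta_1-z)^2. \tag{13}$$

Let $\mu$ be the log-concave probability measure proportional to $e^{-\eta Q}\pi$. Since $\Pi\zeta=0$, it does not involve $I_1$, $a_1$, $\theta_1$ or $z$.

Let $\mathcal E$ consist of the sets $I_1,\dots,I_K$, the pairs $(a_l,\theta_l)$ for $l\ge2$, the matrix $\Xi_n$ and the vector $\Pi W^i$. Then $\mathcal E$ determines $\mu$, $\mathcal G$ and every $S_a$. Given $\mathcal E$, the pair $(a_1,\theta_1)$ is drawn as in Section 6.1, and $z$ is an independent $N(0,1/i)$ variable.

From here on $v$ is computed under $\mu$, and $T_a$ denotes the function $T$ of Lemma 4 for $S=S_a$. Each $T_a$ is nondecreasing. By (13),

$$T_{a_1}(\theta_1+z)=\theta_1+(\Gamma r_i)_1,\qquad T_{a_1}'(\theta_1+z)=2\beta(\Gamma\Sigma_i\Gamma)_{11}. \tag{14}$$

Under (12), the same measure $\mu$ must suppress the noise in a dense block and follow the signal in a sparse one. The next lemma records both requirements.

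**Lemma 8.** *(a) With probability at least $0.99$, at least $7/8$ of the sign vectors $a$ on $I_1$ satisfy $v(\beta\alpha\langle a,\lambda\rangle/4)\le\beta\alpha^2$.*

*(b) If $j$ is uniform on $I_1$, then $v(8\beta t\lambda_j)\ge\beta t^2$ with probability at least $0.95$.*

**Proof of Proposition 2.** We contradict Lemma 8 in each case. For large $A$ and $B$ we have $\beta\alpha^2\ge16$, $\beta t^2\ge64$ and $\alpha\le t/2$. Let $J$ be the complement of $I_2\cup\dots\cup I_K$, so that $|J|\ge3M/4$.

*Case (i).* Here $L\ge B\beta t^2/16$. On the event of Lemma 8(a), apply Lemma 5 to the coordinates in $I_1$, with $\rho=\beta\alpha/4$ and $H=\beta\alpha^2$. For large $B$ we have $H\le L/8$ and

$$\frac{\gamma_0}{12}\rho\sqrt{L/H}=\frac{\gamma_0}{48}\sqrt{\beta L}\ge8\beta t.$$

Thus $v(8\beta t\lambda_j)\le2\beta\alpha^2<\beta t^2$ with probability at least $0.49$. This contradicts Lemma 8(b).

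*Case (ii).* Given everything in $\mathcal E$ except $I_1$, the index $j$ is uniform on $J$. Since $\sum_jE_\mu|\lambda_j|\le c$, we have $E_\mu|\lambda_j|\le3c/M$ with probability at least $1/2$. On that event $8\beta t\,E_\mu|\lambda_j-\lambda_j'|\le48/B\le\gamma_0$. By (F3), $v(8\beta t\lambda_j)\le1$, which again contradicts Lemma 8(b).

*Case (iii).* Let $x$ be the restriction of $\lambda$ to $J^c$. Its dimension is at most $|J|/3$. The function $Q$ depends only on $x$, and under $\mu$ the vector $x$ has density proportional to $e^{-U}$, where

$$U(x)=-|J|\ln(1-\|x\|_1/c)+\eta Q(x).$$

Let $\hat r=(\Xi^\top\Xi)^{-1}V_i$. The unconstrained minimum of $Q$ is attained when $\langle a_l,x\rangle=\theta_l+\hat r_l$ for all $l\ge2$. Using one coordinate from each block, we obtain a minimizer $x^\circ$ with $\|x^\circ\|_1\le Nt+\sqrt K|\hat r|$. Since $E|V_i|^2=iK$, with probability at least $1/2$,

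$$\|x^\circ\|_1\le\frac12+\frac{CK}{\sqrt n}\le\frac c4+\frac{2Cc}B\le0.3\,c.$$

On this event, (F2) and $Q\ge Q(x^\circ)$ give

$$E_\mu\|x\|_1/c\le-\ln0.7+1/3\le3/4.$$

Given $x$, the coordinates in $J$ are uniform on an $\ell_1$ ball of radius $c-\|x\|_1$. Hence $E_\mu|\lambda_j|=(c-E_\mu\|x\|_1)/(|J|+1)\ge c/(8M)$ for $j\in J$. Given their absolute values, these coordinates have independent symmetric signs.

Put $\rho=\beta\alpha/4$ and $s=\rho c/(8M)$. For every sign vector $a$ on $I_1$, two applications of Jensen's inequality yield

$$v(\rho\langle a,\lambda\rangle)=2\ln E_\mu\prod_{j\in I_1}\cosh(\rho|\lambda_j|)\ge2L\ln\cosh s\ge\tfrac23L\,(s^2\wedge s).$$

By (iii) and $L\ge M/(16nt)$, we have $Ls^2\ge B\beta\alpha^2/C$ and $Ls\ge B\beta\alpha^2/(CA)$. For large $B$ this contradicts Lemma 8(a). ■

### 6.3 Proofs of Lemmas 6–8

Put $n_1=\lceil n/2\rceil$. We use throughout that $n$ is large.

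**Proof of Lemma 6.** The law of $r(\lambda)$ under $\pi$ has a density $e^{-\Psi}$, with $\Psi$ convex, on an affine space of dimension at most $K$. Under $w_k$ its density is proportional to $e^{-\Psi-\eta Q_k}$, where

$$Q_k(r)=|\Xi_kr|^2-2\langle V_k,r\rangle.$$

Let $\chi_k=-\min Q_k$. This is the squared length of the projection of $W^k$ on the range of $\Xi_k$, so $E\chi_k\le K$. A bar will denote an average over $0\le k<n$.

By (F2), for every $k$ and every $r$ in the affine space,

$$\Psi(r_k)+\eta Q_k(r_k)\le\Psi(r)+\eta Q_k(r)+K. \tag{15}$$

Take $r=r_i$, average over $k$, and use the convexity of $\Psi$. This gives

$$\Psi(\bar r)\le\Psi(r_i)+\eta\bar Q(r_i)+\eta\bar\chi+K.$$

Adding (15) with $k=i$ and $r=\bar r$ eliminates $\Psi$:

$$Q_i(r_i)-\bar Q(r_i)\le Q_i(\bar r)+\bar\chi+2K/\eta. \tag{16}$$

On $\mathcal G$ we have $\Xi_k^\top\Xi_k\preceq1.01(k\vee n_1)I$, so the average of these matrices is at most $1.01(5n/8+1)I$. Also $\Xi_i^\top\Xi_i\succeq0.74\,nI$. The left side of (16) is therefore at least $n|r_i|^2/10-2|V_i-\bar V||r_i|$. It follows that on $\mathcal G$,

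$$n|r_i|^2\le C\Big(n|\bar r|^2+\frac{|V_i|^2+|\bar V|^2}n+\bar\chi+K\Big).$$

The two middle terms have total expectation at most $3K$. Markov's inequality and (12) complete the proof, provided that $3\delta\le q/2$. The resulting $C_1$ depends only on $\eta_0$. ■

**Proof of Lemma 7.** We use Stein's identity [19]. Replace $W_s$, for $s>n_1$, by independent copies, and mark the resulting quantities with a prime. Put $\Delta_k=V_k-V_k'$. Given the design, $\Delta_k$ is centered Gaussian, with $E|\Delta_k|^2\le nK$ and $E|\Delta_k|^4\le3(nK)^2$.

For $k\le n_1$ we have $r_k=r_k'$. For $k>n_1$, the Jacobian of $r_k$ as a function of $V_k$ is $2\eta\Sigma_k$. On $\mathcal G$, (F4) bounds this matrix by $(\Xi_k^\top\Xi_k)^{-1}$, so $|r_k-r_k'|\le3|\Delta_k|/n$. Gaussian integration by parts gives

$$E[\langle\Delta_n,r_k-r_k'\rangle;\ \mathcal G]=4\eta\,E\big[\operatorname{tr}\big(\Sigma_k(\Xi_k^\top\Xi_k-\Xi_{n_1}^\top\Xi_{n_1})\big);\ \mathcal G\big].$$

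Each of these terms is nonnegative. For $k\ge3n/4$, the difference of Gram matrices is at least $(n/5)I$ on $\mathcal G$. Hence

$$E[\langle\Delta_n,\bar r-\bar r'\rangle;\ \mathcal G]\ge\frac4{5n}\sum_{3n/4\le k<n}E[\eta n\operatorname{tr}\Sigma_k;\ \mathcal G]. \tag{17}$$

By (12), $|\bar r-\bar r'|\le2\sqrt{\delta K/n}$ outside an event of probability at most $4\delta$. On that event we use $|r_k-r_k'|\le3|\Delta_k|/n$ and Hölder's inequality. The left side of (17) is then at most

$$2\sqrt{\delta K/n}\,\sqrt{nK}+\frac3n\,\sqrt3\,nK\,\sqrt{4\delta}\le13\sqrt\delta\,K.$$

The sum in (17) has at least $n/5$ terms, so one of them satisfies the stated bound. ■

**Proof of Lemma 8.** (a) The blocks are exchangeable, and the first is dense with probability at least $1/2$. Write $P_D$ and $E_D$ for conditioning on this event, under which $\theta_1=0$. By (14) and Lemma 7,

$$E_D[T_{a_1}'(z);\ \mathcal G]\le C\sqrt\delta.$$

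The density of $z$ is at least $\sqrt n\,e^{-A^2/2}/3$ on $[-\alpha,\alpha]$. Therefore

$$E_D[T_{a_1}(\alpha)-T_{a_1}(-\alpha);\ \mathcal G]\le Ce^{A^2/2}\sqrt{\delta/n}.$$

For small $\delta$, Markov's inequality gives

$$P_D\big(\mathcal G,\ T_{a_1}(\alpha)-T_{a_1}(-\alpha)>\alpha/4\big)\le q.$$

By Lemma 6, $P_D(\mathcal G_i^c)\le2q$. For large $A$, exchangeability and (14) also give

$$P_D(\mathcal G_i,\ |T_{a_1}(z)|>\alpha/4)\le32C_1/A^2\le q,\qquad P_D(|z|>\alpha)\le q.$$

Outside these four events, monotonicity shows that $T_{a_1}$ satisfies (10). By Markov's inequality, with probability at least $1-80q\ge0.99$ over $\mathcal E$, condition (10) fails for at most $1/16$ of the sign vectors. In that case it holds for both $a$ and $-a$ for at least $7/8$ of them. Since $\langle a,\lambda\rangle=(S_a-S_{-a})/2$, the claim follows from Lemma 4(a) and the fact that $v$ is convex and even.

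(b) Let $N'$ count the sparse blocks $l$ with $|(\Gamma r_i)_l|>t/8$. On $\mathcal G_i$,

$$N'\le64C_1K/(nt^2)\le512\,C_1\kappa\,Kp.$$

Since $Kp\ge1$, we have $EN^2\le2(Kp)^2$, and so $E[N';\mathcal G_i^c]\le\sqrt{2q}\,Kp$. By exchangeability and (14),

$$P\big(|T_{a_1}(\theta_1+z)-\theta_1|>t/8\ \big|\ \text{block 1 is sparse}\big)\le512\,C_1\kappa+\sqrt{2q}.$$

Also $P(|z|>t/8)\le86/B^2$. For small $\kappa$ and large $B$, these two probabilities sum to at most $0.02$. Each value of $\theta_1$ has conditional probability $1/2$, so $T_{e_j}$ satisfies (11) with probability at least $0.96$. In that case Lemma 4(b) gives

$$v\big(4\beta t(\lambda_j+S_0)\big)\ge\beta t^2-4. \tag{18}$$

It remains to remove $S_0$. On $\mathcal G$ the vector $(\Gamma_{1l})_{l\ge2}$ has length at most $0.01$. Moreover,

$$|\Pi\Xi r|^2=\min_s|\Xi r+s\zeta|^2\ge0.99\,i\sum_{l\ge2}r_l^2\qquad\text{for all }r=(r_1,\dots,r_K)\in\mathbb R^K.$$

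By (F4), $S_0$ has variance at most $10^{-4}/\beta$ under $\mu$ and under every reweighting of $\mu$ by $e^{sS_0}$. Integrating twice in $s$ gives $v(8\beta tS_0)\le\beta t^2/2$. By convexity and (18),

$$v(8\beta t\lambda_j)\ge2(\beta t^2-4)-\beta t^2/2\ge\beta t^2.$$

This holds with probability at least $0.96-\delta\ge0.95$. ■

## References

[1] F. Barthe, O. Guédon, S. Mendelson and A. Naor, "A probabilistic approach to the geometry of the $\ell_p^n$-ball," *Annals of Probability*, 33: 480–513, 2005.

[2] A. Blum and A. Kalai, "Universal portfolios with and without transaction costs," *Machine Learning*, 35: 193–205, 1999.

[3] S. Bobkov and M. Madiman, "The entropy per coordinate of a random vector is highly constrained under convexity conditions," *IEEE Transactions on Information Theory*, 57: 4940–4954, 2011.

[4] C. Borell, "Convex measures on locally convex spaces," *Arkiv för Matematik*, 12: 239–252, 1974.

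[5] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *Journal of Functional Analysis*, 22: 366–389, 1976.

[6] F. Bunea and A. B. Nobel, "Sequential procedures for aggregating arbitrary estimators of a conditional mean," *IEEE Transactions on Information Theory*, 54: 1725–1735, 2008.

[7] I. Castillo, J. Schmidt-Hieber and A. van der Vaart, "Bayesian linear regression with sparse priors," *Annals of Statistics*, 43: 1986–2018, 2015.

[8] O. Catoni, *Statistical Learning Theory and Stochastic Optimization*. Lecture Notes in Mathematics, vol. 1851, Springer, 2004.

[9] A. S. Dalalyan, E. Grappin and Q. Paris, "On the exponentially weighted aggregate with the Laplace prior," *Annals of Statistics*, 46: 2452–2478, 2018.

[10] A. S. Dalalyan and A. B. Tsybakov, "Mirror averaging with sparsity priors," *Bernoulli*, 18: 914–944, 2012.

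[11] N. El Karoui, D. Bean, P. J. Bickel, C. Lim and B. Yu, "On robust regression with high-dimensional predictors," *Proceedings of the National Academy of Sciences*, 110: 14557–14562, 2013.

[12] M. Fradelizi, "Sections of convex bodies through their centroid," *Archiv der Mathematik*, 69: 515–522, 1997.

[13] M. M. Høgsgaard, P. Rebeschini and T. Wegel, "Aggregation with exponential weights is optimal in expectation," arXiv:2607.02247, 2026.

[14] G. Lecué, "Empirical risk minimization is optimal for the convex aggregation problem," *Bernoulli*, 19: 2153–2166, 2013.

[15] C. McDonald and A. R. Barron, "Rapid Bayesian computation and estimation for neural networks via log-concave coupling," arXiv:2411.17667, 2024.

[16] R. Meir and T. Zhang, "Generalization error bounds for Bayesian mixture algorithms," *Journal of Machine Learning Research*, 4: 839–860, 2003.

[17] J. Mourtada, T. Vaškevičius and N. Zhivotovskiy, "Local risk bounds for statistical aggregation," arXiv:2306.17151, 2023.

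[18] M. Neykov, "Polynomial-time near-optimal estimation over certain type-2 convex bodies," arXiv:2512.22714, 2025.

[19] C. M. Stein, "Estimation of the mean of a multivariate normal distribution," *Annals of Statistics*, 9: 1135–1151, 1981.

[20] A. B. Tsybakov, "Optimal rates of aggregation," *Proceedings of COLT 2003*, Lecture Notes in Artificial Intelligence, vol. 2777, pp. 303–313, Springer, 2003.

[21] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*, pp. 210–268, Cambridge University Press, 2012.
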